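# Stein Gossip: The Exact Price of Private Actions in Learning Additive Multi-Agent Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents that share a state but not their actions cannot run least squares by averaging local statistics, because the Gram matrix contains products of different agents' actions. We ask how accurately they can learn additive dynamics from $T$ transitions with $o(T)$ bits of communication, when their actions are correlated in an unknown way. We determine the optimal asymptotic error, including its constant, for teams in which three groups of agents can each move the state in every direction. The error is governed by an explicit information matrix. When this matrix is invertible, the optimum is approached by Stein Gossip, which uses the next state as an instrument for its own transition and sends $O(\log^2T)$ bits. No interactive protocol with sublinear communication does better. The proof rests on a rigidity property: with three groups, Stein identities are the only unbiased estimating equations that split across agents. This fails for two agents. As a consequence, gossip retains the centralized information about a change of the dynamics exactly when that change moves the possible next-state means rigidly.**

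***Index Terms*—Multi-Agent RL, Gossip, Communication Complexity, Stein's Identity**

## I. Introduction

OG-MARL [15] learns a world model for additive dynamics without exchanging actions. Each agent regresses the state transition on its own zero-padded action, and the team averages the resulting natural parameters. The consensus is the posterior of the pooled zero-padded data [15, eq. (38)], which contains no products of different agents' features. This omission matters. Suppose that $s_{t+1}=\sum_i\theta_ia_t^i+\omega_t$, with i.i.d. centered joint actions whose coordinates have unit variance and correlation matrix $\Gamma$. With linear features, the pooled estimate tends to $\Gamma\theta$ instead of $\theta$. Sending all actions removes the bias, at a cost at least linear in the amount of data. We ask what the agents should gossip instead, and how much accuracy they must give up.

The closest work concerns data split by features. Worst-case communication bounds are known for least squares [12], for covariance estimation [13], and recently for high-dimensional sparse regression, where $N$ machines need order $NT\log T$ bits [4]. These results give orders of magnitude over classes of instances, and do not say what a sublinear budget achieves on a given instance. Short messages are known to suffice when the joint feature covariance is available [5], but that is the quantity our agents lack. Amari [1] and Han and Amari [9] established that only marginal statistics count at zero rate, for two non-interacting terminals with i.i.d. finite-alphabet data. Hadar et al. [8] found the exact interactive cost of estimating one correlation. We use their inequality to extend the zero-rate principle to interactive teams with Markov data. Our main step is to solve the resulting efficiency problem when the joint policy is an infinite-dimensional unknown. To our knowledge, neither the solution nor the estimator below was known. In this work, we:

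- Introduce Stein Gossip, which averages one fixed-size matrix and requires no knowledge of the policy.
- Prove that three groups of agents have no additive estimating equations other than Stein identities.
- Derive the exact local minimax risk over all interactive $o(T)$-bit protocols.
- Characterize the directions in which gossip loses nothing or everything, and show that the loss can be factorial in the number of parameters.

## II. Problem Statement

### A. Additive Dynamics

There are $N$ agents. Agent $i$ has a Borel action set $\mathcal A^i$ in a Euclidean space, with a reference probability measure $\nu^i$. Let $\nu=\bigotimes_i\nu^i$. From a fixed $s_0\in\mathbb R^d$, the state evolves as

$$s_{t+1}=f(s_t,a_t)+\omega_t,\qquad t=0,\dots,T-1.\tag{1}$$

The noise is i.i.d. $\mathcal N(0,\sigma^2I)$ with known $\sigma>0$. We denote its density by $\varphi$.

**Assumption 1** (Additive Features)**.** *We have $f=\Phi\theta$ with unknown $\theta\in\mathbb R^D$ and $\Phi(s,a)=\sum_i\Phi^i(s,a^i)$. The maps $\Phi^i$ take values in $\mathbb R^{d\times D}$ and are known, measurable and bounded.*

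This covers additive models built from inducing points or random features. Zero-padding corresponds to the $\Phi^i$ occupying disjoint columns.

**Assumption 2** (Exploring Policy)**.** *The joint action $a_t$ is drawn from an unknown density $\pi(\cdot|s_t)$ with respect to $\nu$, bounded away from zero and infinity.*

The actions may therefore be correlated, for example through local observations that are not part of the shared state.

**Assumption 3** (Shared Actuation)**.** *For almost every $s$, the agents can be divided into three groups such that, for each group $G$, the law of $\sum_{i\in G}\Phi^i(s,a^i)\theta$ under $\nu$ dominates a positive multiple of Lebesgue measure on some ball.*

For uniform $\nu^i$, it suffices that three agents have $C^1$ contributions whose action derivative has rank $d$ at some interior point.

Writing $y$ for the next state, the transition density is $p(a,y|s)=\pi(a|s)\varphi(y-f(s,a))$. Since $f$ is bounded, the state chain satisfies Doeblin's condition, and its stationary law has a positive density. Let $P$ and $\mathbb E$ refer to a stationary transition $(s,a,y)$. The score and the centralized information are

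$$\ell=\sigma^{-2}\Phi^\top(y-f),\qquad \mathcal I_c=\mathbb E[\ell\ell^\top]=\sigma^{-2}\mathbb E[\Phi^\top\Phi].\tag{2}$$

We take the features to be linearly independent, so that $\mathcal I_c\succ0$. Centralized least squares has asymptotic covariance $\mathcal I_c^{-1}/T$.

### B. Communication and Objective

**Definition 1** (Protocol)**.** *All agents see $s_0,\dots,s_T$ and a public random string, and each agent sees its own actions. In a $k$-bit protocol they write at most $k$ bits on a common board. The board and the public data determine who writes next and when to stop. Agent 1 then outputs $\hat\theta$.*

This includes gossip on any graph, with any number of rounds.

**Definition 2** (Local Risk)**.** *For a sequence of protocols and $w\in\mathbb R^D$, let*

$$R(w)=\lim_{C\to\infty}\limsup_{T\to\infty}\ \sup_{\theta',\pi'}\ T\,\mathbb E_{\theta',\pi'}\big[(w^\top(\hat\theta-\theta'))^2\big],\tag{3}$$

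*where the supremum is over $|\theta'-\theta|+\|\pi'-\pi\|_\infty\le C/\sqrt T$. Let $R^*(w)$ be the infimum of $R(w)$ over all sequences that use $o(T)$ bits.*

If $w^\top$ is a row of $\Phi(s,a)$, this measures the prediction error at $(s,a)$, which an optimistic planner's confidence bounds must cover.

## III. Stein Gossip

### A. The Next State as an Instrument

A *test field* is a smooth, compactly supported map $h(s,y)\in\mathbb R^d$. Derivatives of fields are taken in $y$. The *Stein function* of $h$ is

$$\mathsf Sh=(y-f(s,a))^\top h(s,y)-\sigma^2\operatorname{div}h(s,y).\tag{4}$$

The instrument $h$ is correlated with the noise, and the divergence term cancels that correlation. Since $h$ is public, each term of (4) involves at most one agent's action. The following identities are classical [2, 14].

**Lemma 1** (Stein Identities)**.** *For test fields $h,h'$, we have $\mathbb E[\mathsf Sh\,|\,s,a]=0$, $\mathbb E[\ell\,\mathsf Sh]=\mathbb E[\Phi^\top h]$ and $\mathbb E[\mathsf Sh\,\mathsf Sh']=\mathbb E[Q(h,h')]$, where*

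$$Q(h,h')=\sigma^2h^\top h'+\sigma^4\operatorname{tr}(\nabla h\,\nabla h').$$

*Proof.* Integration by parts gives $\mathbb E[u\,\mathsf Sh|s,a]=\sigma^2\mathbb E[h^\top\nabla u|s,a]$. Take $u=1$, then the entries of $\ell$, and then $u=\mathsf Sh'$. In the last case, use $\partial_j\mathsf Sh'=h'_j+\mathsf S(\partial_jh')$ and integrate by parts again. □

**Definition 3** (Gossip Information)**.** *The symmetric matrix $\mathcal I_g$ is given by*

$$v^\top\mathcal I_gv=\sup_h\ \mathbb E\Big[2h^\top\Phi v-\sigma^2|h|^2-\sigma^4\operatorname{tr}\big((\nabla h)^2\big)\Big],\tag{5}$$

*where $h$ ranges over test fields.*

By Lemma 1, (5) is the squared norm of the projection of $v^\top\ell$ onto the closure of the Stein functions in $L^2(P)$. It is therefore a quadratic form, and $0\preceq\mathcal I_g\preceq\mathcal I_c$.

### B. Stein Gossip Algorithm

Fix linearly independent test fields $h_1,h_2,\dots$ whose span is dense among test fields in the norm $\|h\|_\infty+\|\nabla h\|_\infty$. One such sequence serves all $\theta$ and $\pi$. Let $H=[h_1,\dots,h_m]$, and let $\langle\cdot\rangle_T$ denote the average over the observed transitions. Define

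$$B_T^i=\langle H^\top\Phi^i\rangle_T,\qquad [c_T]_j=\langle y^\top h_j-\sigma^2\operatorname{div}h_j\rangle_T,\qquad [V_T]_{jl}=\langle Q(h_j,h_l)\rangle_T.\tag{6}$$

Only $B_T^i$ depends on private data. The algorithm applies the generalized method of moments [10] to (4). Stein operators have been used to construct moment estimators in other settings [6].

**Algorithm 1** Stein Gossip

1. Each agent $i$ computes $B^i_T$, $c_T$ and $V_T$.
2. The agents run $K$ gossip rounds on the $B_T^i$, rounding messages to multiples of $T^{-2}$.
3. Each agent multiplies its result by $N$ to obtain $\hat B$.
4. Each agent outputs $\hat\theta=(\hat B^\top V_T^{-1}\hat B)^{-1}\hat B^\top V_T^{-1}c_T$, or $0$ if this is undefined or has norm above $T$.

## IV. Convergence of Stein Gossip

**Assumption 4** (Gossip Matrix)**.** *The gossip matrix $W$ is doubly stochastic and satisfies $\|W-\mathbf 1\mathbf 1^\top/N\|_2<1$.*

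Disagreement then decays geometrically, and rounding adds $O(K/T^2)$. Hence $K=O(\log T)$ rounds give $\hat B=B_T+O(1/T)$, where $B_T=\sum_iB_T^i$. The cost is $O(NmD\log^2T)$ bits.

**Lemma 2** (Mixing)**.** *There are $\eta_0,C>0$, depending only on $p$, with the following property. Let $q(a,y|s)$ be a transition density within total variation $\eta\le\eta_0$ of $p$ for every $s$. Then for $|u(s,a,y)|\le1$,*

$$|\mathbb E_q\langle u\rangle_T-\mathbb Eu|\le C(\eta+1/T),\qquad \mathbb P_q\big(|\langle u\rangle_T-\mathbb E_q\langle u\rangle_T|>\epsilon\big)\le2e^{-T\epsilon^2/C}.$$

*Proof.* By Doeblin's condition, for small $\eta_0$ both state kernels contract total variation by a fixed factor $\lambda<1$. The distance $e_t$ between the law of $s_t$ under $q$ and the stationary law of $p$ obeys $e_{t+1}\le\lambda e_t+\eta$. This gives the first bound. Contraction also bounds the increments of the Doob martingale of $T\langle u\rangle_T$ by a constant, so Azuma's inequality gives the second. □

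**Theorem 1** (Achievability)**.** *Let Assumptions 1 to 4 hold and let $\mathcal I_g\succ0$. Put $B=\mathbb E[H^\top\Phi]$, $V_{jl}=\mathbb E[Q(h_j,h_l)]$ and $\mathcal I_m=B^\top V^{-1}B$. Then $\mathcal I_m\uparrow\mathcal I_g$ as $m\to\infty$. For every sufficiently large $m$, Algorithm 1 satisfies*

$$R(w)\le w^\top\mathcal I_m^{-1}w\qquad\text{for all }w.$$

*Proof.* *a) Information:* If $\mathsf Sh=0$ almost surely, then for almost every $(s,y)$ the product $f(s,a)^\top h(s,y)$ does not depend on $a$. Assumption 3 forces $h=0$. Hence $V\succ0$. The number $v^\top\mathcal I_mv$ is the supremum in (5) restricted to the span of $h_1,\dots,h_m$. Density gives $\mathcal I_m\uparrow\mathcal I_g$.

*b) Risk:* Fix $m$ with $\mathcal I_m\succ0$. All estimates below are uniform over the neighborhood in (3). Apply Lemma 1 conditionally at each step under $(\theta',\pi')$. It shows that $M_T=\sqrt T(c_T-B_T\theta')$ is a normalized sum of martingale differences, with $\mathbb E_{\theta',\pi'}[M_TM_T^\top]=\mathbb E_{\theta',\pi'}[V_T]$. By Lemma 2 this tends to $V$.

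Fix a small $\epsilon$. By Lemma 2, the event $\|\hat B-B\|+\|V_T-V\|\le\epsilon$ fails with exponentially small probability. The loss in (3) is always $O(T^3)$, so the failure event is negligible. On the event, $c_T$ and $\hat\theta$ are bounded, no truncation occurs for large $T$, and

$$\sqrt T(\hat\theta-\theta')=\big(L+O(\epsilon)\big)\big(M_T+O(T^{-1/2})\big),\qquad L=\mathcal I_m^{-1}B^\top V^{-1}.$$

Since $LVL^\top=\mathcal I_m^{-1}$, letting $\epsilon\to0$ proves the claim. □

## V. Optimality Analysis

We first identify perturbations that a short protocol cannot detect. We then compute the part of the score that remains after removing these and all changes of policy. This projection step follows semiparametric efficiency theory [3].

### A. Hiding Lemma

An *interaction* is a function $U=\chi(s,y)\prod_i\alpha_i(a^i)$ with measurable factors in $[-1,1]$, such that $\chi$ vanishes for $|y|$ above some radius $r$ and at least two $\alpha_i$ have $\nu^i$-mean zero.

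We use the following result [8, eq. (10), from Theorems 4 and 5]. Let Alice and Bob hold $X,Y\in\{\pm1\}^T$, consisting of i.i.d. pairs of unbiased signs with correlation $\rho$. The transcript $\Pi$ of any interactive $k$-bit protocol satisfies, in bits,

$$D_{\mathrm{KL}}\big(P^\rho_{X\Pi}\,\|\,P^0_{X\Pi}\big)\le\rho^2k.\tag{7}$$

**Lemma 3** (Hiding)**.** *Let $U$ be an interaction, let $q$ be a transition density with $q\ge\epsilon>0$ for $|y|\le r$, and let $|\tau|\le\epsilon$. The laws of the output of a $k$-bit protocol under $q$ and $q+\tau U$ differ by at most $|\tau|\sqrt k/\epsilon$ in total variation.*

*Proof.* Choose $j\ne1$ with $\alpha_j$ centered. Then $\beta=\prod_{i\ne j}\alpha_i$ is also centered. Bob will simulate agent $j$, and Alice all other agents. With $\rho=\tau/\epsilon$,

$$q+\tau U=(q-\epsilon|\chi|)+\epsilon|\chi|\,\big(1+\rho\operatorname{sgn}(\chi)\,\beta\alpha_j\big).\tag{8}$$

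The state kernel $\bar q=\int(q+\tau U)\,d\nu$ does not depend on $\rho$, so the state path can be drawn publicly. Given the path, the joint actions are independent over time, with densities proportional to (8).

At each $t$, toss a public coin with success probability $\epsilon|\chi|/\bar q$, evaluated at $(s_t,s_{t+1})$. On failure, draw $a_t$ publicly with density proportional to $q-\epsilon|\chi|$. On success, Alice draws her actions with density $1+X_t\operatorname{sgn}(\chi)\beta$, and Bob draws his with density $1+Y_t\alpha_j$. Averaging the product of these densities over $(X_t,Y_t)$ gives the last factor in (8).

The simulation is thus exact, and it uses neither communication nor the value of $\rho$. Now run the protocol. Given all auxiliary randomness, its output is a function of $(X,\Pi)$. Apply (7) and Pinsker's inequality. □

### B. Rigidity of Additive Estimating Equations

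Call $g\in L^2(P)$ *additive* if, for almost every $(s,y)$, it is a sum of functions of the individual actions. Define

$$\mathcal H=\{g\in L^2(P):\mathbb E[g|s]=0\},\qquad \mathcal K=\{g\text{ additive}:\mathbb E[g|s,a]=0\}.$$

**Lemma 4** (Duality)**.** *Consider the functions $b+U/p$, where $b(s,a)\in\mathcal H$ is bounded and $U$ is a finite linear combination of interactions. Their orthogonal complement in $\mathcal H$ is $\mathcal K$.*

*Proof.* Each $U/p$ is bounded and lies in $\mathcal H$. An element $g\in\mathcal H$ is orthogonal to all $b$ exactly when $\mathbb E[g|s,a]=0$.

For each $i$, choose a countable orthogonal basis of $L^2(\nu^i)$ that consists of bounded functions and contains the constant. Since $\chi$ is arbitrary, orthogonality to all $U/p$ forces $g(s,\cdot,y)$, for almost every $(s,y)$, to be orthogonal in $L^2(\nu)$ to every basis product with two or more nonconstant factors. This is additivity. Conversely, an additive function integrates to zero against every interaction. □

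For the next lemma, fix $s$ and omit it from the notation. Let $F=\sup|f|$ and $\mathcal L=L^2(e^{-(|y|+F)^2/2\sigma^2}dy)$. For $u\in\mathcal L$, put

$$\tilde u(z)=\int u(y)\varphi(y-z)\,dy.$$

By Cauchy–Schwarz, $u\mapsto\tilde u(z)$ is a bounded functional, locally uniformly in $z\in\mathbb C^d$, and $\tilde u$ is entire. If $\tilde u$ vanishes on a set of positive measure in $\mathbb R^d$, it vanishes identically. The Fourier transform of $u\varphi$ then vanishes, so $u=0$. We refer to this as *uniqueness*.

**Lemma 5** (Rigidity)**.** *Let Assumptions 1 to 3 hold and let $g\in\mathcal K$. For almost every $s$, there are $\gamma\in\mathcal L$ and $h\in\mathcal L^d$ such that*

$$g(a,y)=\gamma(y)-f(a)^\top h(y),\qquad \tilde\gamma(z)=z^\top\tilde h(z).\tag{9}$$

*Moreover, $\gamma=y^\top h-\sigma^2\operatorname{div}h$ in the sense of distributions.*

*Proof.* Let $a_1,a_2,a_3$ be the actions of the three groups and $x_j=x_j(a_j)$ their contributions, so that $f=x_1+x_2+x_3$. Let $O_j$ be the balls in Assumption 3.

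The density $p$ dominates a multiple of the weight of $\mathcal L$, so $g\in L^2(\nu;\mathcal L)$. By additivity, $g=\sum_jg_j(a_j,y)$, where $g_j=\mathbb E_\nu[g|a_j]-\frac23\mathbb E_\nu g$ lies in the same space. The condition $\mathbb E[g|a]=0$ reads

$$\sum_{j=1}^3\tilde g_j(a_j,\,x_1+x_2+x_3)=0\qquad\nu\text{-a.e.}\tag{10}$$

*a) Local affinity:* Let $u_j(x_j,\cdot)=\mathbb E_\nu[g_j(a_j,\cdot)|x_j]$. Assumption 3 gives $u_j\in L^2(O_j;\mathcal L)$. Shrink $O_1,O_2$ and choose a ball $Z$ with $Z-O_1-O_2\subset O_3$. The groups are independent under $\nu$. Conditioning (10) on $(x_1,x_2,x_3)$ therefore gives

$$\tilde u_1(x_1,z)+\tilde u_2(x_2,z)+\tilde u_3(z-x_1-x_2,z)=0$$

for almost every $(x_1,x_2,z)\in O_1\times O_2\times Z$.

For fixed $z$ this is Pexider's functional equation. The distributional operator $\partial_{x_{1,l}}(\partial_{x_{1,n}}-\partial_{x_{2,n}})$ annihilates the last two terms. Thus all second derivatives of $\tilde u_1(\cdot,z)$ vanish, and this function is affine on $O_1$.

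Let $\gamma_1-x_1^\top h$ be the least-squares affine fit to $u_1$ on $O_1$, with coefficients $\gamma_1\in\mathcal L$ and $h\in\mathcal L^d$. Fitting commutes with the bounded functional $u\mapsto\tilde u(z)$. The smoothed residual therefore vanishes almost everywhere on $O_1\times Z$. By uniqueness, $u_1=\gamma_1-x_1^\top h$ almost everywhere on $O_1$.

*b) Extension to all actions:* Put $r_j=g_j+x_j^\top h$. Then (10) becomes

$$\sum_j\tilde r_j(a_j,z)=z^\top\tilde h(z)\qquad\text{at }z=f(a).\tag{11}$$

Condition on $(x_1,a_2,a_3)$ with $x_1\in O_1$. For almost every $(a_2,a_3)$, we obtain

$$\tilde\gamma_1(z)+\tilde r_2(a_2,z)+\tilde r_3(a_3,z)=z^\top\tilde h(z)\tag{12}$$

for almost every $z\in O_1+x_2+x_3$, and hence for all $z$. By uniqueness, $\gamma=\gamma_1+r_2+r_3$ does not depend on $(a_2,a_3)$.

Subtracting (12) from (11) gives $\tilde r_1(a_1,f(a))=\tilde\gamma_1(f(a))$. Fix $(a_1,a_3)$ and vary $x_2$ over $O_2$. Uniqueness yields $r_1(a_1,\cdot)=\gamma_1$ for almost every $a_1$. This proves (9).

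*c) The divergence:* Put $z=\mathrm i\sigma^2\xi$ in the second identity of (9). The result is the Fourier transform of $\gamma\varphi=-\sigma^2\operatorname{div}(h\varphi)$, which is the last claim. □

**Lemma 6** (Completeness)**.** *Under Assumptions 1 to 3, the Stein functions of test fields are dense in $\mathcal K$. Hence the projection of $v^\top\ell$ onto $\mathcal K$ has squared norm $v^\top\mathcal I_gv$.*

*Proof.* Stein functions lie in $\mathcal K$, which is closed by Lemma 4. Let $g\in\mathcal K$ be orthogonal to all of them. Use products of a smooth function of $s$ with fields from a countable $C^1$-dense family. For almost every $s$, this gives $\mathbb E[g\,\mathsf Sh'|s]=0$ for all smooth compactly supported $h'(y)$. Fix such an $s$, and take $h$ from Lemma 5.

Let $\bar p(y)$ be the smooth positive density of $y$. Let $\bar f(y)$ and $\Sigma(y)$ be the mean and covariance of $f$ given $y$, and let $\psi=\mathbb E[g|y]$. Differentiating $\bar p$ gives $\bar f=y+\sigma^2\nabla\log\bar p$. Lemma 5 then implies

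$$g=\psi-(f-\bar f)^\top h,\qquad \psi\bar p=-\sigma^2\operatorname{div}(\bar ph).\tag{13}$$

The same decomposition holds for $\mathsf Sh'$, so orthogonality reads

$$-\sigma^2\int\psi\operatorname{div}(\bar ph')\,dy+\int(\Sigma h)^\top\bar ph'\,dy=0.$$

Thus $\sigma^2\nabla\psi=-\Sigma h$ weakly, and $\psi\in H^1_{\rm loc}$.

Take smooth compactly supported cutoffs $0\le\zeta_n\le1$ with $\zeta_n\to1$ and $\|\nabla\zeta_n\|_\infty\to0$. Testing the second identity in (13) against $\zeta_n\tanh\psi$ gives

$$\int\zeta_n\Big(\psi\tanh\psi+\frac{h^\top\Sigma h}{\cosh^2\psi}\Big)\bar p\,dy=\sigma^2\int\tanh(\psi)\,h^\top\nabla\zeta_n\;\bar p\,dy.$$

Since $|h|\in\mathcal L$, we have $\int|h|\bar p\,dy<\infty$, so the right side tends to zero. The integrand on the left is nonnegative. Fatou's lemma gives $\psi=0$ and $h^\top\Sigma h=0$. By (13), $g=0$. □

### C. Minimax Bound

We use the van Trees inequality [7] with the squared-cosine prior. If a regular family indexed by $|\tau|\le\Delta$ has Fisher information at most $J$, then every estimator has worst-case mean squared error at least $(J+10/\Delta^2)^{-1}$.

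**Theorem 2** (Exact Risk of Sublinear Communication)**.** *Let Assumptions 1 to 3 hold. Whenever $w^\top v\ne0$,*

$$R^*(w)\ge\frac{(w^\top v)^2}{v^\top\mathcal I_gv}.\tag{14}$$

*In particular, $R^*(w)=\infty$ if $w$ is outside the range of $\mathcal I_g$. If $\mathcal I_g$ is invertible, then*

$$R^*(w)=w^\top\mathcal I_g^{-1}w\qquad\text{for all }w.$$

*Proof.* *a) A least favorable family:* Fix $\epsilon,c>0$. By Lemmas 4 and 6, there are $b$ and $U$ as in Lemma 4 with

$$\mathbb E\big[(v^\top\ell+b+U/p)^2\big]\le v^\top\mathcal I_gv+\epsilon.$$

For $|\tau|\le c/\sqrt T$, let $p_\tau$ be the transition density of $(\theta+\tau v,\ \pi(1+\tau b))$. For large $T$, these models lie in a neighborhood allowed in (3).

Put $q_\tau=p_\tau+\tau U$. Since $U$ is bounded and has bounded support in $y$, for large $T$ this is a transition density with $q_\tau\ge p_\tau/2$. It need not have the form (1).

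*b) Its information:* The one-step information $j_\tau(s)=\int(\partial_\tau q_\tau)^2/q_\tau\,d\nu\,dy$ is bounded. As $\tau\to0$, it converges uniformly in $s$ to $\mathbb E[(v^\top\ell+b+U/p)^2|s]$. Indeed, $\Phi,b,U,\pi$ and $1/\pi$ are bounded, so the integrand converges uniformly for bounded $y$ and has uniform Gaussian tails.

The one-step scores are martingale differences. By Lemma 2, for large $T$ the whole trajectory has information

$$\sum_t\mathbb E_{q_\tau}[j_\tau(s_t)]\le T(v^\top\mathcal I_gv+2\epsilon).$$

Let $\hat\tau$ be $w^\top(\hat\theta-\theta)/w^\top v$, clipped to $[-c/\sqrt T,c/\sqrt T]$. The van Trees inequality gives

$$\sup_\tau\,T\,\mathbb E_{q_\tau}[(\hat\tau-\tau)^2]\ge\big(v^\top\mathcal I_gv+2\epsilon+10/c^2\big)^{-1}.\tag{15}$$

*c) Return to the model:* Remove the finitely many interactions in $U$ one at a time. Every intermediate density is uniformly bounded below on the relevant ball in $y$. By Lemma 3, the output laws under $q_\tau$ and $p_\tau$ differ by $O(\sqrt{k/T})=o(1)$, uniformly in $\tau$.

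The loss in (15) is at most $4c^2$, so (15) also holds under $p_\tau$, up to $o(1)$. Clipping only reduces the error. Letting $c\to\infty$ and $\epsilon\to0$ proves (14).

If $w$ is outside the range of $\mathcal I_g$, take $v$ in the kernel with $w^\top v\neq0$. If $\mathcal I_g$ is invertible, take $v=\mathcal I_g^{-1}w$ and apply Theorem 1. □

### D. What Gossip Loses

**Theorem 3** (Invisible and Lossless Directions)**.** *Under Assumptions 1 to 3:*

1. *$\mathcal I_gv=0$ if and only if $\mathbb E[\Phi v\,|\,s,f(s,a)]=0$.*
2. *$v^\top\mathcal I_gv=v^\top\mathcal I_cv$ if and only if, for almost every $s$, there are a vector $e$ and a skew-symmetric matrix $A$ with $\Phi(s,a)v=e+Af(s,a)$ for almost every $a$.*
3. *For $w=\mathcal I_c\theta$, we have $R^*(w)>w^\top\mathcal I_c^{-1}w$. Thus no $o(T)$-bit protocol matches centralized least squares at any such instance.*

*Proof.* 1) By (5), $\mathcal I_gv=0$ exactly when $\mathbb E[h^\top\Phi v]=0$ for all test fields, that is, when $\mathbb E[\Phi v|s,y]=0$. Gaussian convolution is injective on finite signed measures, which gives the stated condition.

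2) By Lemma 6, equality means $g=(y-f)^\top\Phi v\in\mathcal K$. If $\Phi v=e+Af$ with $A$ skew, then $g=(y-f)^\top(e+Ay)$. This is additive, so $g\in\mathcal K$.

Conversely, let $g\in\mathcal K$. Smoothing (9) gives $(z-f)^\top\Phi v=(z-f)^\top\tilde h(z)$ for all $z$. Letting $z$ approach $f$ from every direction yields $\Phi v=\tilde h(f)$. Hence

$$(z-x)^\top(\tilde h(z)-\tilde h(x))=0$$

for all $z$ and for $x$ in a set of positive measure, and by analyticity for all $x$. Put $h_0=\tilde h-\tilde h(0)$. Then $z^\top h_0(z)=0$ and $z^\top h_0(x)=-x^\top h_0(z)$. So $h_0$ is linear and skew-symmetric.

3) We have $\Phi\theta=f$. By Assumption 3, $f=e+Af$ would force $A=I$, which is not skew. Thus $\theta^\top\mathcal I_g\theta<\theta^\top\mathcal I_c\theta$. Apply (14) with $v=\theta$. □

The first condition concerns the inverse regression of features on responses, familiar from dimension reduction [11]. Here it is helpful for that regression to span every direction.

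The strict loss in part 3 persists if the policy is known, even when the agents randomize independently. Taking $b=0$ in the proof of Theorem 2 replaces $\mathcal K$ by the additive elements of $\mathcal H$. The score $\theta^\top\ell$ is not additive, because $|f|^2$ contains the nonzero cross term $2(x_1-\mathbb E_\nu x_1)^\top(x_2-\mathbb E_\nu x_2)$.

## VI. Examples

### A. Distinct and Equal Gains

Let $d=1$, $N\ge3$ and $f=\sum_i\theta_ia^i$ with all $\theta_i>0$. Suppose the actions are independent and uniform on $[-1,1]$, although the agents do not know this.

By Theorem 3, $\mathcal I_gv=0$ exactly when $\mathbb E[(v^\top a)e^{\xi f}]=0$ for all $\xi$. This is equivalent to $\sum_iv_i\kappa(\theta_i\xi)=0$, where $\kappa(x)=\coth x-1/x$. All odd Taylor coefficients of $\kappa$ are nonzero, so the condition becomes $\sum_iv_i\theta_i^{2n-1}=0$ for all $n\ge1$. By Vandermonde's determinant, $\mathcal I_g\succ0$ exactly when the gains are distinct.

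With distinct gains, $O(\log^2T)$ bits therefore give squared error $O(1/T)$. If $\theta_1=\theta_2$, no $o(T)$-bit protocol attains this rate for $\theta_1$ in the sense of (3).

### B. Two Agents

For $N=2$ in the same model, put $f^i=\theta_ia^i$. The function

$$(y-f)(f^1-f^2)=y(f^1-f^2)-(f^1)^2+(f^2)^2$$

belongs to $\mathcal K$. At $\theta_1=\theta_2$ it is a nonzero multiple of the score in direction $(1,-1)$, which by symmetry is orthogonal to every Stein function. Lemma 6 thus fails for two agents.

### C. Large Models

**Corollary 1** (Factorial Loss)**.** *Let Assumptions 1 to 3 hold with $d=1$, with $\Phi$ and $\pi$ independent of $s$, and with $|f-\mathbb Ef|^2\le\Lambda\sigma^2$. Then for some $w\neq0$,*

$$R^*(w)\ \ge\ e^{-3\Lambda/2}\,\frac{(D-1)!}{\Lambda^{D-1}}\ w^\top\mathcal I_c^{-1}w.$$

*Proof.* We use moment matching, as in the analysis of Gaussian mixtures [16]. Let $x=(f-\mathbb Ef)/\sigma$. Choose $v\ne0$ such that $u=\Phi v$ is orthogonal to $1,x,\dots,x^{D-2}$. For $d=1$ the trace term in (5) is nonnegative, so $\sigma^2v^\top\mathcal I_gv\le\mathbb E[\mathbb E[u|y]^2]$.

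The density of $(y-\mathbb Ef)/\sigma$ at $z$, relative to the standard normal law, is $\mathbb E[e^{xz-x^2/2}]$. By Jensen's inequality it is at least $e^{-\Lambda/2}$. Expanding $e^{xz-x^2/2}$ in Hermite polynomials gives

$$\mathbb E\big[\mathbb E[u|y]^2\big]\le e^{\Lambda/2}\sum_{n\ge D-1}\frac{(\mathbb E[ux^n])^2}{n!}\le e^{3\Lambda/2}\frac{\Lambda^{D-1}}{(D-1)!}\,\mathbb E[u^2].$$

Since $\mathbb E[u^2]=\sigma^2v^\top\mathcal I_cv$, the claim follows from (14) with $w=\mathcal I_cv$. □

With one parameter per agent and bounded total signal-to-noise ratio, sublinear communication thus multiplies some asymptotic variance by $N^{\Omega(N)}$.

## VII. Limitations

The results are asymptotic in $T$, for fixed finite-dimensional features, a stationary policy and Gaussian noise of known variance. They concern model estimation, and we claim no regret bound. Assumption 3 describes agents that act on a common system, and excludes tasks in which each agent moves only its own coordinates. If $\mathcal I_g$ is singular and $w$ lies in its range, we prove only the lower bound (14).

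## VIII. Conclusion

Under shared actuation, the statistic to gossip is the product of an agent's own features with public functions of the current and next state. When $\mathcal I_g$ is invertible, one consensus on this statistic comes arbitrarily close to the best risk attainable with any sublinear amount of interaction. The remaining gap between $\mathcal I_g^{-1}$ and $\mathcal I_c^{-1}$ is never zero, and closing it requires communication at least proportional to the amount of data.
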